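# Learning Workflow Petri Nets with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Leucker and Schlund showed that a $k$-bounded and reversible Petri net with $n$ transitions, $r$ reachable markings and enabling degree $d$ can be learned with $\mathcal O(dr^2)$, and hence $\mathcal O(d(k+1)^{2n})$, queries to a Teacher who extends firing sequences to complete runs. We give a deterministic algorithm for the same setting that needs only $\mathcal O(nr)$ queries, and never more than $(2d+3)(k+1)^{n-1}$. For sound workflow nets, $\mathcal O(nr)$ queries suffice even if the Teacher only says yes or no and the Learner knows neither $k$ nor $r$. We prove a matching $\Omega(nr)$ lower bound, valid for randomized Learners and the stronger Teacher. Finally, we show that the worst-case query complexity of safe nets is $\Theta(2^n)$.

## 1. Introduction

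An event log rarely contains all the behaviour of a business process. Esparza, Leucker and Schlund [8] proposed to obtain the missing information by questioning a *Teacher*, who decides whether a sequence of tasks can occur and, if it can, completes it to a use case. They model processes as sound workflow nets [1]. Their main theorem [8, Theorem 3.3] states that their algorithm WNL learns a $k$-bounded and reversible net with $\mathcal O(d(k+1)^{2n})$ queries. Here $n$ is the number of transitions, and $d$ is the largest number of transitions enabled at a reachable marking. The underlying estimate is $\mathcal O(dr^2)$, where $r$ is the number of reachable markings. They also prove a lower bound of $\Omega(2^n)$, which leaves a quadratic gap even for safe nets.

We know of no later improvement of these bounds. General automata learners, from Angluin's algorithm [2] to $L^\#$ [13], have query bounds at least quadratic in $r$, and they also need equivalence queries, in which the Teacher judges a whole model. Muscholl and Walukiewicz [11] learn sound deterministic negotiations with a number of queries polynomial in the size of the negotiation. Their result concerns a restricted class and uses equivalence queries too.

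We show that the dependence on $r$ can be made linear, with no equivalence queries.

| Nets | Teacher | Bound of [8] | New upper bound | Lower bound |
|---|---|---|---|---|
| bounded, reversible | supplies runs | $\mathcal O(dr^2)$ | $\mathcal O(\min(nr,dr^2))$ | $\Omega(nr)$ |
| $k$-bounded, reversible | supplies runs | $\mathcal O(d(k+1)^{2n})$ | $(2d+3)(k+1)^{n-1}$ | $\Omega((k+1)^{n-4})$ |
| sound workflow | yes/no | none in terms of $r$ | $\mathcal O(nr)$ | $\Omega(nr)$ |
| safe | yes/no | $\mathcal O(d\,4^n)$, given runs and reversibility | $\mathcal O(2^n)$ | $\Omega(2^n)$ [8] |

The lower bounds are for the worst case over $d$. Three difficulties have to be overcome.

(a) WNL compares the target of each edge with all known markings. We instead identify firing sequences whose Parikh vectors differ by a linear combination of known cycles. This needs no queries, and the space spanned by the known cycles can grow at most $n$ times.

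(b) While this space is too small, the Learner explores duplicates of known markings without noticing, and testing all pairs for a duplicate is again quadratic. Our main technical result is an order of exploration in which *every vertex after the first duplicate is a duplicate*. An occasional test of the newest vertex therefore suffices.

(c) The comparisons of WNL depend on runs supplied by the Teacher. We replace them by a pumping test with a guessed exponent, and certify the result afterwards.

Several ingredients are known. Parikh vectors of cycles are a basic tool of net synthesis [3], merging sequences with equal Parikh vectors is a heuristic of [8], and learning a linear structure by taking the closure of examples appears in [10]. Our exploration adapts the path-growing form [9] of the Chu–Liu–Edmonds contraction algorithm [7], studied on infinite graphs by Ray and Sen [12]. Its independence of the starting point is of the same kind as in Wilson's cycle popping [14]. Occasional testing is familiar from cycle detection [6], and repeating a word to find a cycle from graph exploration [5]. Our hard instances extend those of [8].

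**Outline** Section 2 introduces nets and the two query models. Section 3 develops the algorithm and proves the lower bound. Section 4 removes the remaining factor for safe nets. Section 5 lists open questions.

## 2. Preliminaries

### 2.1. Petri Nets

We consider place/transition nets $N$ with arc weights, initial marking $m_0$, incidence matrix $C$, and an ordered set $T$ of $n$ transitions. The set of firing sequences is $\mathcal L(N)$. We write $\pi(w)$ for the Parikh vector of a word $w$, and $e_t=\pi(t)$. A firing sequence $w$ leads to the marking $m(w)=m_0+C\pi(w)$.

The reachability graph, with edges labelled by transitions, is denoted by $G$. It has $r$ vertices and maximal out-degree $d$. We exclude the trivial case $d=0$. The net is *$k$-bounded* if no reachable marking puts more than $k$ tokens on a place, *safe* if it is 1-bounded, and *reversible* if $G$ is strongly connected.

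Let $Z\subseteq\mathbb Q^n$ be the span of the Parikh vectors of the closed walks of $G$, and let $\nu=\dim Z$. Clearly $Z\subseteq\ker C$.

**Lemma 2.1.** Let $N$ be $k$-bounded and reversible.

(1) Two firing sequences satisfy $m(u)=m(v)$ iff $\pi(u)-\pi(v)\in Z$.

(2) $1\le\nu\le\min(n,dr)$ and $r\le(k+1)^{n-\nu}$.

**Proof:**
(1) If $m(u)=m(v)$, choose $c$ leading from this marking to $m_0$. Then $\pi(u)-\pi(v)=\pi(uc)-\pi(vc)\in Z$. The converse follows from $Z\subseteq\ker C$.

(2) The graph $G$ has a cycle, and at most $\min(n,dr)$ transitions label its edges. This gives the bounds on $\nu$. As in [8, Theorem 3.1], a reachable marking is determined by its values on places whose rows form a basis of the row space of $C$. There are $\operatorname{rank}C\le n-\nu$ such places. □

### 2.2. Workflow Nets

A *workflow net* has a source place $i$ and a sink place $o$, and every node lies on a path from $i$ to $o$. Its initial marking is one token on $i$. We always add a transition *reset* that moves a token from $o$ to $i$, and count it among the $n$ transitions. The net is *sound* if it is then live and bounded. A sound workflow net is reversible, and every firing of *reset* leads to $m_0$ [8, Lemma 2.1 and its proof].

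### 2.3. Queries

The Learner knows $T$ and must produce a net with language $\mathcal L(N)$. A *membership query* asks whether a word belongs to $\mathcal L(N)$. In the *plain model*, the answer is yes or no, and there are no other queries.

In the *run model* of [8], a positive answer comes with a continuation leading back to $m_0$. Two operations on firing sequences are available, charged as in [8, Section 3.3.1]:

- Enabled($w$) returns the transitions enabled at $m(w)$. It costs one query per transition returned.
- Equiv($u,v$) decides whether $m(u)=m(v)$. It costs one query, which tries the continuation of $v$ after $u$ [8, Proposition 3.2].

In the plain model, Enabled($w$) can be computed with $n$ queries.

### 2.4. Synthesis

We use the following result, proved in [3] for pure nets and in [4] for general nets. Given a finite deterministic labelled graph whose vertices are all reachable from an initial vertex, one can decide in polynomial time whether it is isomorphic to the reachability graph of a net, and if so construct such a net. It therefore suffices to learn $G$.

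## 3. Learning with Linearly Many Queries

Throughout this section $N$ is bounded and reversible.

### 3.1. Covers of the Reachability Graph

A *vector graph* is a $T$-labelled directed graph, possibly infinite, whose vertices lie in a rational vector space, and in which every $t$-edge leads from some $x$ to $x+v_t$, where $v_t$ depends only on $t$. The graph $G$ is an example. We often use the following fact, proved by summing the elements of $V$:

$(*)$ If $V$ is a finite nonempty subset of a rational vector space and $V+\lambda=V$, then $\lambda=0$.

For a subspace $K\subseteq Z$ we define a vector graph $G_K$ in $\mathbb Q^n/K$. Put $\mu(z+K)=m_0+Cz$. The vertices of $G_K$ are the cosets $x$ for which $\mu(x)$ is a reachable marking. There is an edge $x\xrightarrow{t}x+e_t$ whenever $\mu(x)$ enables $t$.

If $\mu(x)=\mu(y)$, then translation by $y-x$ preserves $\mu$. It is therefore a label-preserving automorphism of $G_K$, which we call a *shift*.

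A Learner who knows $K$ can explore $G_K$ from the vertex $0$ using only Enabled. She gives each vertex $x$ an *access word* $u_x$ with $x=\pi(u_x)+K$. She starts with $u_0=\varepsilon$, and sets $u_y=u_xt$ when she discovers $y$ through an edge $x\xrightarrow{t}y$. She decides equality of vertices by Gaussian elimination.

A discovered vertex is a *duplicate* if an earlier one has the same marking, and *fresh* otherwise.

### 3.2. Exploration by Contraction

A *piece* of a vector graph is a finite, nonempty, strongly connected subgraph. A single vertex without edges is a piece. An edge is *open* for a piece $X$ if it starts in $X$ but is not an edge of $X$. Its target may lie in $X$.

We need to select an open edge in a way that does not depend on where $X$ was entered. Given a vertex $x$ of $X$, number the vertices of $X$ by breadth-first search in $X$ from $x$, using the order of $T$. The *code* of $x$ lists, for each vertex in this order, the labels of its outgoing edges in the whole graph, and the labels and target numbers of its outgoing edges in $X$.

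Different vertices have different codes. Indeed, if $x$ and $x'$ have the same code, some label-preserving automorphism $\varphi$ of $X$ maps $x$ to $x'$. The vector $\varphi(z)-z$ is the same at both ends of each edge, so $\varphi$ is translation by $x'-x$. By $(*)$, $x=x'$.

If $X$ has an open edge, take the numbering with the lexicographically least code. Let $\operatorname{exit}(X)$ be the first open edge, ordered by source number and then by label. This edge is computable in polynomial time. The choice is respected by every isomorphism of pieces that preserves edge labels and the set of all outgoing labels at each vertex.

The *traversal* from a vertex $x$ keeps a stack $X_1,\dots,X_h$ of vertex-disjoint pieces, such that $\operatorname{exit}(X_i)$ ends in $X_{i+1}$ for $i<h$. It begins by pushing $\{x\}$, and stops when the top piece $X_h$ has no open edge. Otherwise, let $y$ be the target of $\operatorname{exit}(X_h)$.

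- If $y$ is not on the stack, the traversal *discovers* $y$ and pushes $\{y\}$.
- If $y$ lies in $X_i$, it replaces $X_i,\dots,X_h$ by their *join*: their union together with their exit edges. The case $i=h$ is allowed.

Vertices never leave the stack, and each join uses up an open edge. So an infinite traversal discovers infinitely many vertices.

**Lemma 3.1.** Until it discovers a duplicate, the traversal of $G_K$ from $0$ is mapped by $\mu$, step by step, onto the traversal of $G$ from $m_0$. If it never discovers a duplicate, it stops with a single piece, which $\mu$ maps isomorphically onto $G$.

**Proof:**
We use induction on the steps. While $\mu$ is injective on the stack, it maps the top piece isomorphically onto its image and preserves outgoing labels. So the two exit edges correspond. If the target $y$ lies in $X_i$, then $\mu(y)$ lies in $\mu(X_i)$, and both traversals join corresponding pieces. If $y$ is new and fresh, both push a vertex.

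Without duplicates, at most $r$ vertices are discovered, and so the traversal stops. The image of the top piece has no open edge. Since $G$ is strongly connected, this image is $G$, and no vertex is left for another piece. □

### 3.3. Persistence of Duplicates

We define the *clusters* of $G_K$ inductively. Every single vertex without edges is a cluster. If $X_1,\dots,X_j$, with $j\ge1$, are vertex-disjoint clusters and $\operatorname{exit}(X_i)$ ends in $X_{i+1}$ for all $i$, where $X_{j+1}=X_1$, then their join is a cluster. Shifts respect exit edges, and so they map clusters to clusters.

**Lemma 3.2.** Suppose a traversal pushes a vertex of a cluster $X$ while no other vertex of $X$ is on the stack. Then it proceeds until $X$ is the top piece, discovering only vertices of $X$ and leaving the earlier pieces unchanged.

**Proof:**
We use induction on the definition of $X$. The case of a single vertex is immediate. Let $X$ be the join of $X_1,\dots,X_j$, numbered cyclically so that the pushed vertex is in $X_1$. By induction, the traversal builds $X_1$. If $j>1$, it then follows $\operatorname{exit}(X_1)$ into $X_2$, none of whose vertices is on the stack. By induction it builds $X_2$, and so on up to $X_j$. Finally, $\operatorname{exit}(X_j)$ ends in $X_1$, and the traversal forms the join $X$. □

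**Lemma 3.3.** The map $\mu$ is injective on every cluster. The maximal clusters partition the vertices of $G_K$, and every shift permutes them.

**Proof:**
By Lemma 3.2, every cluster containing a vertex $y$ is at some time the bottom piece of the traversal from $y$. The bottom piece only grows. Hence, of two clusters with a common vertex, one is a subgraph of the other.

Let $x,y$ lie in a cluster $X$ with $\mu(x)=\mu(y)$, and put $\lambda=y-x$. The clusters $X$ and $X+\lambda$ both contain $y$ and have equally many vertices. So they have the same vertex set, and $(*)$ gives $x=y$.

Clusters therefore have at most $r$ vertices and $nr$ edges. The clusters containing a given vertex thus form a finite chain, whose last member is the unique maximal cluster containing that vertex. Shifts and their inverses preserve clusters and inclusion, and so they permute the maximal clusters. □

The next proposition is the basis of the algorithm.

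**Proposition 3.1.** If the traversal of $G_K$ from $0$ discovers a duplicate, then it never stops, and all vertices discovered later are duplicates.

**Proof:**
Let $Y_1$ be the maximal cluster containing $0$. As long as $Y_j$ has an open edge, let $Y_{j+1}$ be the maximal cluster containing the target of $\operatorname{exit}(Y_j)$. These clusters are distinct. Otherwise, at the first repetition $Y_{j+1}=Y_i$, the join of $Y_i,\dots,Y_j$ would be a cluster strictly containing $Y_i$. So they are vertex-disjoint, and by Lemma 3.2 the traversal builds $Y_1$, then $Y_2$, and so on.

Let $y\in Y_j$ be the first duplicate, and let $x\in Y_i$ be an earlier vertex with $\mu(x)=\mu(y)$. Since $\mu$ is injective on clusters, $i<j$. By Lemma 3.3, the shift by $\lambda=y-x$ maps $Y_i$ to $Y_j$. Since $Y_i$ has an exit edge, so does $Y_j$, and the shift maps the one to the other. Hence $Y_{j+1}$ exists and equals $Y_{i+1}+\lambda$. By induction,
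$$Y_{j+l}=Y_{i+l}+\lambda\qquad\text{for all } l\ge0 .$$
The traversal is therefore infinite, and every vertex $z$ of $Y_{j+l}$ has the same marking as the earlier vertex $z-\lambda$. □

### 3.4. Learning the Reachability Graph

Algorithm 1 works in rounds. Each round traverses $G_K$ for the current $K$, and occasionally *audits* the newest vertex by comparing it with the earlier ones. The answers to all calls are stored across rounds, so a repeated call is not passed to the Teacher. The variable $D$ records the nominal cost of a call, whether or not its answer was stored.

**Algorithm 1: Learning by contraction**

```
K ← {0}
loop                                              // one round
    a ← 1;  D ← 1
    run the traversal of G_K from 0, and on pushing
    the j-th vertex x_j, with access word u_j, do
        if (j − a)·D ≥ a then                     // audit
            for i = 1, …, j − 1 do
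                if Equiv(u_i, u_j) then
                    K ← K + span{π(u_j) − π(u_i)}
                    start the next round
            a ← j
        call Enabled(u_j);  D ← max(D, cost of this call)
    if the traversal stops then return its top piece
```

#### 3.4.1. Complexity

We state the analysis so that it applies to both query models.

**Proposition 3.2.** Assume that Equiv costs one query, and that the cost of Enabled($w$) depends only on $m(w)$ and is at most $\Delta$, where $\Delta\ge1$. Then Algorithm 1 returns a graph isomorphic to $G$, with $0$ corresponding to $m_0$. It asks at most $(2\Delta+2\nu+1)\,r$ queries and runs in time polynomial in $n$ and $r$.

**Proof:**
A successful audit adds a vector to $K$. This vector lies in $Z$ by Lemma 2.1, and it is outside $K$ because $x_i\ne x_j$. So $K\subseteq Z$ always holds, and at most $\nu$ audits succeed. By Proposition 3.1, the fresh vertices of a round form an initial segment $x_1,\dots,x_f$, where $f\le r$. An audit of $x_j$ succeeds iff $j>f$. In particular, $a\le f$ throughout the round.

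*Queries for fresh vertices.* Consider the calls obtained by applying the rules of a round to the traversal of $G$, where all audits fail. By Lemma 3.1, the calls for the fresh vertices of any round form an initial segment of this one sequence. Each is therefore paid for only once.

The calls to Enabled in this sequence cost at most $\Delta r$. Let $1=a_0<a_1<\dots\le r$ be the successive values of $a$. The audit rule gives $a_{l-1}\le\Delta(a_l-a_{l-1})$, so the audit at $a_l$ costs less than
$$a_l=a_{l-1}+(a_l-a_{l-1})\le(\Delta+1)(a_l-a_{l-1}).$$
These costs sum to at most $(\Delta+1)r$.

*Queries for duplicates.* Consider a round with a duplicate. After $x_f$ has been processed, $a$ no longer changes. Neither does $D$, because all later markings have occurred before. The traversal does not stop, so some duplicate $x_j$ is audited, and $j\le2r$ because $a\le r$ and $D\ge1$. This audit finds a match among $x_1,\dots,x_f$. It costs at most $r$ queries and ends the round.

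Enabled was called for the duplicates $x_{f+1},\dots,x_{j-1}$. If there are any, then $x_{j-1}$ was not audited, and so these calls cost at most
$$(j-1-f)D\le(j-1-a)D<a\le r .$$
Thus duplicates cost at most $2r$ queries in each of at most $\nu$ rounds. Adding up gives the stated bound.

Some round among the first $\nu+1$ has no duplicate, and it returns a copy of $G$ by Lemma 3.1. Each round has at most $2r$ vertices and $\mathcal O(nr)$ steps. Access words have length below $2r$, so the linear algebra is on integer vectors with entries of absolute value below $2r$. The total time is polynomial. □

**Theorem 3.1. (Learning by Contraction)**
Let $N$ be a $k$-bounded and reversible net with $n$ transitions, $r$ reachable markings and enabling degree $d$. In the run model, a deterministic Learner who knows only $T$ constructs a net whose reachability graph is isomorphic to that of $N$. She needs time polynomial in $n$ and $r$, and at most $(2d+2\nu+1)\,r$ queries. This number is in $\mathcal O(dr^2)$ and is at most
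$$\min\bigl\{(4n+1)\,r,\ \ (2d+3)(k+1)^{n-1}\bigr\}.$$

**Proof:**
Apply Proposition 3.2 with $\Delta=d$, and then the synthesis algorithm of Section 2.4. The estimates follow from $d\le n$ and Lemma 2.1(2). For the last one, use $r\le(k+1)^{n-\nu}$ and
$$2d+2\nu+1\le(2d+3)\nu\le(2d+3)(k+1)^{\nu-1}. \qquad\square$$

As in [8], the synthesized net need not have the same bound $k$ as $N$.

### 3.5. Learning without Runs

Algorithm 1 uses the Teacher's runs only to implement Equiv. However, whenever it calls Equiv($u_i,u_j$), the vertex $x_j$ is on top of the stack. The pieces and their exit edges then contain a path from $x_i$ to $x_j$ of length less than $j$. If $w$ is its label, then $u_iw$ is a firing sequence leading to $m(u_j)$. This permits a different test.

**Lemma 3.4.** Let $N$ be $k$-bounded, let $uw\in\mathcal L(N)$, and let $R\ge\min(r,k+1)$. Then $m(u)=m(uw)$ iff $uw^R\in\mathcal L(N)$.

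**Proof:**
If $m(u)=m(uw)$, then $w$ can be repeated indefinitely. Conversely, suppose that $uw^R\in\mathcal L(N)$ and $C\pi(w)\ne0$. Then some place takes $R+1$ different values at the reachable markings $m(u)+l\,C\pi(w)$, for $0\le l\le R$. Hence $R+1\le\min(r,k+1)$, a contradiction. □

For workflow nets the Learner can guess $R$, because she can check the result. Call a finite, strongly connected vector graph $H$ a *candidate* if:

- it contains the vertex $0$ and a *reset* edge;
- each vertex $x$ carries a firing sequence $u_x$, with $u_0=\varepsilon$; and
- the labels of the edges leaving $x$ are exactly Enabled($u_x$).

For each vertex $y$, let $c_y$ be the label of a shortest path from $y$ that ends with a *reset* edge.

**Lemma 3.5.** Let $N$ be a sound workflow net and $H$ a candidate. The map $\varphi(x)=m(u_x)$ is an isomorphism from $H$ to $G$ iff $u_yc_y\in\mathcal L(N)$ for every vertex $y$ and $u_xtc_y\in\mathcal L(N)$ for every edge $x\xrightarrow{t}y$.

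**Proof:**
($\Rightarrow$): All these words label paths of $G$ from $m_0$.

($\Leftarrow$): Both $u_yc_y$ and $u_xtc_y$ end with *reset*, and so they lead to $m_0$. Hence $m(u_xt)=m_0-C\pi(c_y)=m(u_y)$. So $\varphi$ maps the edges leaving $x$ bijectively to those leaving $\varphi(x)$. Since $\varphi(0)=m_0$, it is onto. If $\varphi(x)=\varphi(y)$, then the same words label paths from $x$ and from $y$. As $H$ is strongly connected, its vertex set is invariant under translation by $y-x$. By $(*)$, $x=y$. □

**Theorem 3.2. (Learning from Yes/No Answers)**
In the plain model, a deterministic Learner constructs a net whose reachability graph is isomorphic to that of $N$

(1) with at most $(4n+1)\,r$ queries and in time polynomial in $n$, $r$ and $k$, if $N$ is reversible and $k$-bounded for a known $k$;

(2) with at most $(20n+8)\,r$ queries and in time polynomial in $n$ and $r$, if $N$ is a sound workflow net. No bound on $k$ or $r$ needs to be known.

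**Proof:**
(1) Implement Enabled by $n$ queries, and Equiv by Lemma 3.4 with $R=k+1$. Apply Proposition 3.2 with $\Delta=n$, and then synthesis.

(2) For $R=2,4,8,\dots$, run Algorithm 1 with this implementation and exponent $R$. Abort the attempt if it would exceed $(4n+1)R$ queries. If it returns a candidate with at most $R$ vertices, apply the test of Lemma 3.5, which takes at most $(n+1)R$ queries. If the test succeeds, stop and synthesize a net. In all other cases, go on to the next $R$.

For small $R$ the answers to Equiv may be wrong, so that $K\not\subseteq Z$. The attempt is still well defined. Its vertices are cosets of $K$, and the labels leaving $x$ are taken to be Enabled($u_x$). The explored graph is a vector graph, so exit edges are defined as before. Every access word is a firing sequence, by induction on its length. Each restart increases $\dim K$, so there are at most $n+1$ rounds. Within a round the access words are distinct, so the query budget allows only $\mathcal O(R)$ vertices. Hence the attempt takes time polynomial in $n$ and $R$. By Lemma 3.5, no wrong graph is accepted.

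Once $R\ge r$, all answers are correct. By Proposition 3.2 the attempt stays within its budget and returns a copy of $G$, which is accepted. The values of $R$ that are tried sum to less than $4r$, so fewer than $4r(5n+2)$ queries are asked. □

### 3.6. A Matching Lower Bound

The nets of [8, Section 3.5] contain one transition that is enabled at a single hidden marking. We use many such transitions, and counters of capacity $k$. We also add idle transitions, so that the bound holds under the cost assigned to Enabled.

**Theorem 3.3.** Let $k,\ell\ge1$ and $n\ge\ell+4$. Put $Q=(k+1)^\ell$ and $h=\lfloor(n-\ell-2)/2\rfloor$. There is a family of sound $k$-bounded workflow nets with $n$ transitions and $Q+2$ reachable markings, together with a Teacher in the run model, with the following property. If a randomized Learner always asks at most $M$ queries, and learns each net of the family with probability greater than $1/2$, then $M\ge h(Q-1)/2$.

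**Proof:**
The places are $i$, $o$, $s$, and $p_j,q_j$ for $1\le j\le\ell$. A net of the family is specified by *secrets* $z_1,\dots,z_h\in\{0,\dots,k\}^\ell$. Besides *reset*, it has the following transitions.

- *init* consumes the token of $i$, and puts one token on $s$ and $k$ tokens on each $p_j$.
- For $1\le j\le\ell$, the transition $a_j$ moves a token from $p_j$ to $q_j$.
- *final* consumes the token of $s$ and $k$ tokens from each $q_j$, and marks $o$.
- For $1\le b\le h$, the transition $t_b$ consumes the token of $s$, $z_b(j)$ tokens from each $q_j$, and $k-z_b(j)$ tokens from each $p_j$. It marks $o$.
- The remaining $n-\ell-h-3\ge h-1$ transitions are *idle*. Each consumes the token of $s$ and puts it back.

The reachable markings are the initial one, the final one, and $Q$ *inner* markings. An inner marking is determined by the vector $z$ of token counts on the $q_j$, and it enables $t_b$ iff $z=z_b$. Every transition can fire, and the final marking is always reachable. So the nets are sound and $k$-bounded. Different tuples of secrets give different languages. The Teacher chooses continuations by a fixed rule that avoids all $t_b$.

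The marking reached by a firing sequence can be computed without knowing the secrets. All queries can therefore be answered by means of *tests* "$z_b=z$?", as follows.

- For a membership query, play the token game along the word. Make a test whenever some $t_b$ is to fire at an inner marking, and stop at the first transition that is not enabled. At most one test fails.
- Enabled needs $h$ tests at an inner marking, and none elsewhere. At an inner marking it costs at least $h$, since all idle transitions and one of $a_1,\dots,a_\ell$, *final* are enabled.
- Equiv needs no test.

Thus $M$ queries cause at most $M$ failed tests.

Fix the random choices of the Learner. We obtain a deterministic testing procedure, from which we omit repeated tests and tests of secrets already hit. We extend it after the Learner stops. If her output has the language of a net in the family, we first test the secrets of that net. We then continue in a fixed order until every secret has been hit.

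Let $f_b\in\{0,\dots,Q-1\}$ be the number of failed tests of $z_b$. A test of $z_b$ succeeds exactly when it is the $(f_b+1)$-st one. So $(f_1,\dots,f_h)$ determines the whole execution, and hence the secrets. The map from tuples of secrets to $\{0,\dots,Q-1\}^h$ is therefore injective, and by counting it is bijective.

If the Learner is correct, the extension adds no failed test, and so $\sum_bf_b\le M$. Suppose $M<h(Q-1)/2$. By the symmetry $f_b\mapsto Q-1-f_b$, at most half of all tuples satisfy this inequality. Averaging over the random choices, some net is learned with probability at most $1/2$. □

The bound also holds in the plain model, which is weaker. Three choices of parameters are of interest.

- Taking $\ell=1$ and $k=r-3$ gives $\Omega(nr)$ for all $n\ge5$ and $r\ge4$. **The query complexity of sound workflow nets is therefore $\Theta(nr)$ in both models.**
- Taking $k=1$, $n\ge8$ and $\ell\le n/2$ gives $\Omega(nr)$ already for safe nets with $r=2^\ell+2$ markings.
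- Taking $\ell=n-4$ gives $\Omega((k+1)^{n-4})$. So the base $k+1$ in Theorem 3.1 is optimal for every $k$.

## 4. An Optimal Bound for Safe Nets

For fixed $k$, our worst-case bounds in terms of $n$ still differ by a factor of order at most $n$. We now remove this factor for safe nets, including those that are not reversible.

Let $N$ be safe, and let $\bar\pi(w)\in\mathbb F_2^n$ be the Parikh vector of $w$ modulo 2.

**Lemma 4.1.** For every transition $t$ there is a set $F_t\subseteq\mathbb F_2^n$, either empty or an affine subspace, such that for all $w\in\mathcal L(N)$ we have $wt\in\mathcal L(N)$ iff $\bar\pi(w)\in F_t$.

**Proof:**
If an input arc of $t$ has weight at least 2, take $F_t=\emptyset$. Otherwise, a reachable marking enables $t$ iff every input place of $t$ holds an odd number of tokens. By the marking equation, this is a system of affine equations in $\bar\pi(w)$. □

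Algorithm 2 explores these parity vectors. For each $t$ it keeps the affine hull $A_t$ of the positive examples and the set $B_t$ of the negative ones. We write $U_t$ for the linear space parallel to the current $A_t$, with $U_t=\{0\}$ if $A_t$ is empty.

**Algorithm 2: Learning a safe net**

```
S ← {0};  u_0 ← ε;  A_t ← ∅ and B_t ← ∅ for all t
while some pair (x, t) ∈ S × T is unprocessed do
    mark (x, t) as processed
    if x ∉ A_t and x ∉ B_t + U_t then
        ask whether u_x t ∈ L(N)
        if yes then A_t ← affine hull of A_t ∪ {x} else add x to B_t
    if x ∈ A_t then
        y ← x + e_t;  record a t-edge from x to y
        if y ∉ S then add y to S and set u_y ← u_x t
```

The transitions cannot all be expensive. If many of them have small spaces $A_t$, then few vectors have been reached, and so few queries can have been asked.

**Theorem 4.1.** Let $N$ be a safe net with $n$ transitions. In the plain model, a deterministic Learner constructs a safe net with language $\mathcal L(N)$, using $\mathcal O(2^n)$ queries and time $2^{\mathcal O(n)}$. The number of queries is optimal up to a constant factor.

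**Proof:**
*Correctness.* By Lemma 4.1, the algorithm maintains that $u_x\in\mathcal L(N)$, $\bar\pi(u_x)=x$, $A_t\subseteq F_t$ and $B_t\cap F_t=\emptyset$. Since $F_t+U_t=F_t$, the set $B_t+U_t$ is also disjoint from $F_t$. So a $t$-edge is recorded at $x$ iff $x\in F_t$. The recorded automaton, with initial state $0$ and all states final, therefore accepts $\mathcal L(N)$.

*Number of queries.* Each positive answer enlarges some $A_t$, so there are at most $n(n+1)$ of them. Call a negatively answered query for $(x,t)$ an *$s$-query for $t$* if $\dim U_t=s$ when it is asked. All $s$-queries for $t$ are asked with the same space $U_t$, and they concern different cosets of it. Hence there are at most $2^{n-s}$ of them.

Fix $s$. List the transitions that have an $s$-query as $t_1,t_2,\dots$, in reverse order of their last $s$-query. Consider the moment of the last $s$-query for $t_j$, and put $J=\{t_1,\dots,t_j\}$. At this moment $|A_t|\le2^s$ for every $t\in J$.

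Let $x$ be in the current set $S$. If $u_x$ has no letter from $J$, then the $J$-coordinates of $x$ are zero. Otherwise $u_x=u_ytv$, where $t\in J$, $y\in A_t$, and $v$ has no letter from $J$. The $J$-coordinates of $x$ are then those of $y+e_t$. So these coordinates take at most $1+j2^s$ values on $S$, and
$$|S|\le(1+j2^s)\,2^{n-j}\le(j+1)\,2^{n+s-j}.$$
The $s$-queries for $t_j$ concern distinct elements of this set. Using $\min(\alpha,\beta)\le\alpha^{2/3}\beta^{1/3}$, the total number of negative answers is at most
$$\sum_{s\ge0}\sum_{j\ge1}\min\bigl(2^{n-s},\,(j+1)2^{n+s-j}\bigr)\ \le\ 2^n\sum_{s\ge0}2^{-s/3}\sum_{j\ge1}(j+1)^{1/3}2^{-j/3}.$$
Both series converge, which gives $\mathcal O(2^n)$.

*Synthesis.* Consider the $2^{2n+1}$ places whose initial marking and arc weights are 0 or 1. Keep a place if, along all words of $\mathcal L(N)$, it never blocks the next transition and never holds two tokens. This can be checked on the product of the automaton with the two states of the place. The net $N'$ formed by the kept places satisfies $\mathcal L(N)\subseteq\mathcal L(N')$.

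For the converse, let $w\in\mathcal L(N)$ and $wt\notin\mathcal L(N)$. If $t$ never fires in $N$, then the empty place with a single arc to $t$ is kept, and it blocks $t$. Otherwise, take a place of $N$ that blocks $t$ after $w$, and delete its arcs to and from transitions that never fire. By safeness its remaining weights are at most 1. So it is kept, and it still blocks $t$. Hence $\mathcal L(N')=\mathcal L(N)$, and $N'$ is safe. All steps take time $2^{\mathcal O(n)}$.

Optimality follows from [8, Section 3.5], or from Theorem 3.3 with $k=1$ and $\ell=n-4$. □

## 5. Conclusion

Learning a sound workflow net with $n$ transitions and $r$ reachable markings takes $\Theta(nr)$ membership queries in the worst case. A deterministic Learner achieves this from yes/no answers alone. Neither randomization nor runs supplied by the Teacher improve this worst case by more than a constant factor. For safe nets, the complexity in terms of $n$ alone is $\Theta(2^n)$.

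Two questions remain open. For fixed $k\ge2$, we have determined the complexity in terms of $n$ only up to a factor $\mathcal O(n)$. The argument of Section 4 does not carry over, because enabling conditions are no longer affine. Also, the nets of our $\Omega(nr)$ bound have enabling degree of order $n$, and we do not know whether $\mathcal O(dr)$ queries always suffice in the run model.
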